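# A CONVERSE OF THE MAXIMUM PRINCIPLE FOR NEURAL NETWORKS HAVING WIDTH EQUAL TO THE INPUT DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Network functions of width $n$ on $\mathbb R^n$ with a continuous, monotonic activation function obey a maximum principle. Hence they are not universal on a sphere together with its centre. Beise and Dias Da Cruz asked whether they are universal on the sphere alone. We prove that they are, for all $n\ge2$ and all common activation functions, including ReLU. More generally, on every compact set that avoids a dense family of concentric spheres, the best uniform error equals half the amount by which the target violates the maximum principle. Such sets can fill all but an arbitrarily small part of a ball, and among rotation invariant sets the hypothesis is necessary. We also bound the depth on the sphere and determine the closed connected surfaces in $\mathbb R^3$ that admit universal approximation at width three for smooth monotonic activation functions.

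## 1 INTRODUCTION

Networks with one sufficiently wide hidden layer approximate every continuous function (Cybenko, 1989). Depth can replace width only down to a threshold. For scalar ReLU networks on arbitrary compact subsets of $\mathbb R^n$, this threshold is $n+1$ (Hanin & Sellke, 2017). Data, however, often lie on special subsets. Normalized inputs, for instance, lie on a sphere.

Beise & Dias Da Cruz (2021) studied which subsets admit universal approximation at width $n$. They proved the following *maximum principle*: if the activation function is continuous and monotonic, a network function of width at most $n$ attains its maximum and its minimum over any compact set on the boundary of that set. They proposed this as the reason why width $n$ fails, and they left open whether the unit sphere admits universal approximation.

In this work, we answer that question. We also show that on a large class of sets the maximum principle accounts for the entire approximation error.

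We use the following notation. Throughout, $n\geq2$, $S$ is the unit sphere of $\mathbb R^n$, and $B_r$ is the closed ball of radius $r$ about $0$. The unit vectors are $e_j$, and $x_j$ is the $j$-th component of $x$. A network function is an alternating composition of affine maps and a componentwise activation function $\sigma$, beginning and ending with an affine map. We write $\mathcal{NN}_\sigma(n)$ for the scalar network functions on $\mathbb R^n$ of width at most $n$ and arbitrary depth, and $\mathcal{NN}^n_\sigma(n)$ for those with values in $\mathbb R^n$. For a continuous function $f$ on a non-empty compact set $M$, let

$$E_\sigma(f):=\inf_{F\in\mathcal{NN}_\sigma(n)}\ \max_{x\in M}|f(x)-F(x)|.$$

The set $M$ *admits universal approximation* if $E_\sigma(f)=0$ for all such $f$.

We call a continuous $\sigma$ *admissible* if

(a) at some point it has finite and different one-sided derivatives, or

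(b) on some open interval it is $C^2$ and not affine.

This includes ReLU, leaky ReLU, ELU, sigmoid, tanh, softplus and GELU.

## 2 RELATED WORK

Most results on the minimum width $\omega_{\min}$ concern approximation on all compact sets at once. For scalar targets and continuous, monotonic activation functions,

$$\omega_{\min}\ge n+1, \tag{1}$$

see Johnson (2018) and Beise et al. (2021). Equality for ReLU is due to Hanin & Sellke (2017). For other activation functions and vector valued targets, we refer to Kidger & Lyons (2020), Park et al. (2021) and Chu & Weinkove (2026).

Less is known about individual sets at width $n$. Beise & Dias Da Cruz (2021) obtain universal approximation on sets that project injectively into a hyperplane, which the sphere does not. They also fit certain locally constant functions exactly. Hwang (2023) proves that leaky ReLU networks of width $n$ approximate diffeomorphisms, and Yang et al. (2026) use such approximations to separate compact classes. This route is closed to ReLU networks, which at width $n$ are affine on the preimage of the interior of their range (Beise & Dias Da Cruz, 2021, Proposition 4). Ren & Lim (2026) show that manifolds with non-zero linking number cannot be separated at width $n$ with a monotonic activation function.

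Several of our tools have precedents. Projections onto half-spaces in one fixed direction underlie the max-min strings of Hanin & Sellke (2017). Our Proposition 2 is an oblique, discrete variant of the sweeping process of Moreau (1977). Differences of convex functions are used at larger width by Hanin (2019), and Lie brackets are applied to deep networks by Cuchiero et al. (2020).

We contribute the following.

1. We determine $E_\sigma(f)$ exactly on compact sets that avoid a dense family of concentric spheres. In particular, the minimum width on $S$ is $n$, one less than in (1).
2. We give a separate, explicit ReLU construction on $S$ with a polynomial depth bound.
3. We show that the converse of the maximum principle fails on every set with an interior point. For smooth monotonic activation functions, we classify the closed connected surfaces in $\mathbb R^3$ that admit universal approximation.

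## 3 CONVERSE OF THE MAXIMUM PRINCIPLE

We call a compact set $M\subset\mathbb R^n$ *radially thin* if $\{\|x\|:x\in M\}$ has empty interior in $\mathbb R$. Any other centre could be used in place of $0$. We measure the violation of the maximum principle by

$$\Delta(f):=\sup\{\operatorname{dist}(f(x),f(rS)):\ r>0,\ rS\subset M,\ x\in M\cap B_r\},$$

with $\sup\emptyset=0$.

**Theorem 1** (Converse of the Maximum Principle). *Let $M$ be radially thin, $f:M\to\mathbb R$ continuous and $\sigma$ admissible. Then $E_\sigma(f)\le\Delta(f)/2$. If $\sigma$ is also monotonic, then*

$$E_\sigma(f)=\tfrac12\,\Delta(f). \tag{2}$$

**Corollary 1.** *Let $\sigma$ be admissible. The minimum width for universal approximation on $S$ is exactly $n$. Moreover, width $n$ suffices on every compact set $M$ that meets each ray from some point $c\notin M$ at most once. This includes the boundary of every bounded, open, convex set.*

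**Corollary 2.** *Let $\sigma$ be admissible and monotonic.*

1. *A radially thin set fails to admit universal approximation if and only if it contains a sphere $rS$ and a point of norm less than $r$.*
2. *If $M=\partial D\cup\{c\}$ with $D$ bounded, open and convex and $c\in D$, then $E_\sigma(f)=\frac12\operatorname{dist}(f(c),f(\partial D))$.*

**Example 1.** *Let $M$ consist of all points whose norm lies in a Cantor subset of $[0,1]$ that contains $1$ and has measure close to $1$. Then $M$ contains $S$ and nearly all the volume of $B_1$. Every function that is continuous on $B_1$ and harmonic inside has $\Delta(f)=0$. It is therefore a uniform limit on $M$ of ReLU networks of width $n$.*

The proof of Theorem 1 shrinks a convex body through $M$. The points it passes are pushed onto its boundary along the level sets of an auxiliary function. Target values that the maximum principle excludes from the current boundary are stored on two short segments outside the body.

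The basic operation is the *cut*

$$x\mapsto x-\max\{\ell(x),0\}\,v,\qquad \ell\text{ affine},\quad\nabla\ell\cdot v=1,$$

which projects onto the half-space $\{\ell\le0\}$ along $v$. In suitable affine coordinates, it applies ReLU to one component and fixes the others. On a compact set, the other components can be shifted to be positive, so a cut costs one ReLU layer of width $n$. The following is proved in the appendix.

**Proposition 1.** *If $\sigma$ is admissible, then every finite composition of cuts and affine maps of $\mathbb R^n$ is a uniform limit, on each compact set, of functions in $\mathcal{NN}^n_\sigma(n)$.*

We record one simple product of cuts. Let $h$ be continuous with slope $s_i$ on $[t_{i-1},t_i]$, $i=1,\dots,k$. Apply, in this order, the cuts onto $\{x_1\ge t_i\}$ along $e_1+s_ie_n$. For $t_0\le x_1\le t_k$, the result is

$$(x_1,x_n)\mapsto\big(t_k,\ x_n-h(x_1)+h(t_k)\big). \tag{3}$$

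In particular, cuts and affine maps approximate every continuous function of one coordinate on compact sets.

A *body* is a convex set $K=\{r\theta:\theta\in S,\ 0\le r\le R_K(\theta)\}$, where $R_K$ is smooth and positive and $\partial K$ has positive principal curvatures. We measure closeness of bodies by the $C^2$ distance of the functions $R_K$. Being a body is an open condition. The gauge $\rho_K(x)=\|x\|/R_K(x/\|x\|)$ is convex, and smooth away from $0$.

**Proposition 2.** *Let $L$ be a body with gauge $\rho$, let $\lambda>1$, and let $X$ be a continuous vector field on $A=\{1\le\rho\le\lambda\}$ with $\nabla\rho\cdot X=-1$. For every $\eta>0$ there is a product $T$ of cuts such that:*

1. *$T$ fixes a neighbourhood of $L$ pointwise and maps $\lambda L$ into $(1+\eta)L$;*
2. *each $x\in A$ is joined to $T(x)$ by a polygonal path $\xi$ in $A$, of duration at most $2(\lambda-1)$, with $\|\dot\xi-X(\xi)\|\le\eta$.*

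*Proof.* Decrease $\eta$ so that $1+\eta<\lambda$ and so that $\|v-X(x)\|\le\eta$ implies $\nabla\rho(x)\cdot v\le-1/2$ on $A$. Let $h\le\eta/4$ be small and $1+\eta/2\le t\le\lambda-2h$. Choose an $h$-net $z_1,\dots,z_k$ of $\{\rho=t\}$. Let $P_i$ be the cut along $X(z_i)$ onto

$$H_i=\{x:\nabla\rho(z_i)\cdot(x-z_i)\le0\}\supset tL.$$

By strict convexity, the caps $(t+2h)L\setminus H_i^\circ$ have diameters tending to $0$ with $h$, uniformly in $t$ and $i$. So for small $h$ we have $\|X-X(z_i)\|\le\eta$ on the $i$-th cap.

Regard $P_i$ as a motion with velocity $X(z_i)$ that stops at $\partial H_i$. During this motion $\rho$ decreases at rate at least $1/2$, so the point stays in the cap, where $\rho\ge t$. Under $P_k\circ\dots\circ P_1$, a point of $(t+2h)L$ thus travels for a total time at most $4h$.

A point with $\rho>t$ starts within $O(h)$ of some $z_i$, and therefore stays within $O(h)$ of it. Immediately after $P_i$ it lies in $H_i$, so Taylor's formula gives $\rho\le t+O(h^2)\le t+h$. Later cuts do not increase $\rho$. Hence this round of cuts maps $(t+2h)L$ into $(t+h)L$.

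Perform rounds for $t=\lambda-2h,\lambda-3h,\dots$ until $t+h\le1+\eta$. They all fix $(1+\eta/2)L$. The bound on the duration follows from the rate of decrease of $\rho$. $\square$

**Proposition 3.** *Let $\ell$ be a linear form, $z\in\mathbb R^n$, and $Y$ a compact set on which $\ell\le\ell(z)$. If $\ell(w)>0$ and $\ell(w')>0$, then the map $z+sw\mapsto z+sw'$, $0\le s\le1$, is a uniform limit of products of cuts that fix $Y$ pointwise.*

*Proof.* Choose $u\ne0$ with $\ell(u)=0$, and a linear form $\mu$ with $\mu(w')=0$ and $\mu(u)=\ell(w')$. Set $w_\pm=w'\pm Nu$ and $\ell_\pm=\ell\mp\mu/N$. Then

$$\ell_\pm(w_\pm)=0,\qquad \ell_\pm(w_\mp)=2\ell(w')>0.$$

Let $z_0=z+\delta w$ with $\delta>0$ small. For large $N$ we have $\ell_\pm(w)>0$, and $\ell_\pm\le\ell_\pm(z_0)$ on $Y$.

If $\ell_\pm(v)>0$, the cut onto $\{\ell_\pm\le\ell_\pm(y)\}$ along $v-w_\pm$ sends $y+sv$ to $y+sw_\pm$ for $s\ge0$. Starting at $z_0$, use such cuts to turn the remainder of the segment alternately into the directions $w_+$ and $w_-$, at parameter intervals of length $h$. Both $\ell_+$ and $\ell_-$ are non-decreasing along the resulting zigzag. So each cut fixes $Y$ and the part already laid down. As $h\to0$, the zigzag converges to $s\mapsto z_0+(s-\delta)w'$. Now let $\delta\to0$. $\square$

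To keep track of target values, we consider *labelled sets*, that is, compact subsets of $\mathbb R^n\times\mathbb R$. Cuts move the point and leave its label unchanged. We write $Z\Rightarrow_LZ'$ if, for every $\eta>0$, some product of cuts fixes $L$ pointwise and maps $Z$ into the $\eta$-neighbourhood of $Z'$. This relation is transitive, because products of cuts are uniformly continuous. It persists if a labelled set lying over $L$ is added to both sides.

Fix $m>0$. All intervals $I=[a,b]$ below satisfy $-m<a<b<m$. For a smooth function $G$ on $\mathbb R^n\setminus\{0\}$, put $G_I=\min\{b,\max\{a,G\}\}$. A body $K$ is *$I$-regular* if $G|_{\partial K}$ has no critical value in $I$, and both $\partial K\cap\{G>b\}$ and $\partial K\cap\{G<a\}$ are non-empty and connected. This is an open condition, since regular sublevel sets change only by an isotopy under small $C^1$ perturbations.

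A *pair of tails* of such a body consists of the labelled segments

$$\big((1+\delta s)p,\ b+s(m-b)\big),\qquad \big((1+\delta s)q,\ a-s(m+a)\big),\qquad 0\le s\le1,$$

where $p,q\in\partial K$, $G(p)>b$ and $G(q)<a$. We require $\delta>0$ to be so small that, for all such $p$ and $q$, each tail lies on the inner side of the tangent hyperplane at the base of the other. This is possible by strict convexity, since $\partial K\cap\{G\ge b\}$ and $\partial K\cap\{G\le a\}$ are disjoint compact sets.

For bodies $L\subset K$, let $Z_I(K,L)$ be the graph of $G_I$ over $K\setminus L^\circ$ together with a pair of tails of $K$. We abbreviate $Z_I(K)=Z_I(K,K)$.

**Proposition 4.** *Let $K_t$, $0\le t\le1$, be a continuous, non-decreasing family of $I$-regular bodies. Then, for any choice of the tails,*

$$Z_I(K_1,K_0)\Rightarrow_{K_0}Z_I(K_0).$$

*Proof.* We first show that $Z_I(K)\Rightarrow_KZ_I(K)$ for any two choices of tails. By Proposition 3, the length of a tail can be changed while $K$ and the other tail stay fixed.

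To move a base from $p$ to $p'$, take a smooth path $\pi:[0,1]\to\partial K\cap\{G>b\}$ from $p$ to $p'$ that is constant on $[\eta,1]$. Put $\gamma(s)=(1+\delta s)\pi(s)$, so that $\nabla\rho_K(\gamma)\cdot\dot\gamma=\delta>0$. In a sufficiently fine polygon inscribed in $\gamma$, the edge directions at each vertex $z$ have positive inner product with $\nabla\rho_K(z)$. The half-space $\{x:\nabla\rho_K(z)\cdot(x-z)\le0\}$ contains $K$, the other tail and all earlier vertices. Applying Proposition 3 at each vertex in turn lays the tail along this polygon.

The part of $\gamma$ with $s\le\eta$ is, with its labels, within $O(\eta)$ of the graph of $G_I$ over $\partial K$. The rest belongs to the new tail. Refining the polygon and letting $\eta\to0$ proves the claim. The tail at $q$ is treated in the same way.

Next fix an $I$-regular body $K_*$. We show that

$$Z_I(K,L)\Rightarrow_LZ_I(L) \tag{4}$$

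for all bodies $L\subset K$ sufficiently close to $K_*$.

At points of $\partial K_*$ with $G\in I$, the vectors $\nabla G$ and $\nabla\rho_{K_*}$ are linearly independent. A partition of unity therefore gives a continuous vector field $X$ on a compact neighbourhood $U$ of $\partial K_*$ with

$$\nabla\rho_{K_*}\cdot X<0\ \text{ on }U,\qquad\nabla G\cdot X=0\ \text{ on }U\cap G^{-1}(I).$$

For $K$ and $L$ close to $K_*$, the strict inequality also holds for $\rho_K$ and $\rho_L$. Moreover, there is $\lambda>1$ with $K\subset\lambda L$ and $\lambda L\setminus L^\circ\subset U$. Rescale $X$ so that $\nabla\rho_L\cdot X=-1$, and take $T$ from Proposition 2.

For small $\eta$, the gauge $\rho_K$ decreases along the paths $\xi$, so $T(K)\subset K$. Almost everywhere, the derivative of $G_I\circ\xi$ is either $0$ or equal to $\nabla G\cdot\dot\xi$ at a point where $G\in I$. In both cases it is $O(\eta)$. Thus $T$ maps the graph of $G_I$ over $K\setminus L^\circ$ to within $O(\eta)$ of its graph over $\partial L$.

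Suppose that $\partial K\cap\partial L$ contains points $p,q$ with $G(p)>b$ and $G(q)<a$. Move the tails there, and shorten them until they lie in the neighbourhood of $L$ fixed by $T$. Apply $T$, and then restore their lengths by cuts that fix $K$. This proves (4) in this case.

In general, choose four distinct directions $p_1,p_2,q_1,q_2\in S$ such that, on $\partial K_*$, we have $G>b$ in the directions $p_i$ and $G<a$ in the directions $q_i$. Fix a smooth $\beta:S\to[0,1]$ equal to $1$ at $p_1,q_1$ and to $0$ at $p_2,q_2$. The function $\beta R_K+(1-\beta)R_L$ defines an $I$-regular body $K'$ close to $K_*$. The case already treated applies to $K'\subset K$ and to $L\subset K'$, which gives (4).

Finally, by compactness, (4) applies to consecutive bodies of a sufficiently fine subdivision of the family $K_t$. $\square$

We need a supply of regular bodies. Let $u$ be the last component of a diffeomorphism of $S$ that is smoothly isotopic to the identity. Its only critical points are a maximum point $p$ and a minimum point $q$, and every ordered pair of distinct points arises in this way. A smooth function $H$ on $S$ is an *$I$-slope* if, for some such $u$,

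$$\nabla H\cdot\nabla u>0\ \text{ on }S\setminus\{p,q\},\qquad H(p)>b,\qquad H(q)<a.$$

Following the gradient lines of $u$ shows that $\{H>b\}$ and $\{H<a\}$ are connected. Hence $K$ is $I$-regular whenever $\theta\mapsto G(R_K(\theta)\theta)$ is an $I$-slope.

For fixed $u$, the $I$-slopes form a convex set containing $mu$. Since $u$ can be deformed to $\theta\mapsto\theta_n$, *any two $I$-slopes are joined by a smooth path of $I$-slopes*.

The next proposition is the central step. A thin shell carrying an arbitrary function of the direction can be crossed by regular bodies.

**Proposition 5.** *Let $r,\varepsilon>0$. Let $g$ be smooth on $S$, equal to a constant larger than $b$ near a point $p$, and equal to a constant smaller than $a$ near a point $q$. If $r^-<r^+$ are sufficiently close to $r$, then for every compact $C\subset(r^-,r^+)$ there exist:*

1. *a smooth function $G$ on $\{r^-\le\|x\|\le r^+\}$, independent of $\|x\|$ near both boundary spheres, with $|G(x)-g(x/\|x\|)|\le\varepsilon$ whenever $\|x\|\in C$;*
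2. *a continuous, non-decreasing family of bodies from $B_{r^-}$ to $B_{r^+}$, on each of whose boundaries $G$ is an $I$-slope.*

*Proof.* Take $u$ as above with maximum point $p$ and minimum point $q$. Choose $\Gamma>0$ with $\|\nabla g\|\le\Gamma\|\nabla u\|$, and put $\Lambda=3\Gamma/\varepsilon$. Fix a smooth $\beta$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$ and has $\beta'>0$ in between. Define

$$R_t(\theta)=r^-+(r^+-r^-)\,\beta\big(\Lambda(t-u(\theta))\big),\qquad-1\le t\le1+1/\Lambda.$$

As $r^\pm\to r$, these functions tend to the constant $r$ in $C^2$, uniformly in $t$. So they define bodies once $r^\pm$ are close to $r$. This condition does not involve $C$.

Parametrize the radius by $\|x\|=r^-+(r^+-r^-)\beta(s)$, $0\le s\le1$. The set $C$ corresponds to a subset of $[s_0,1-s_0]$ for some $0<s_0<1/2$. Choose a smooth, non-increasing $\lambda\ge0$ on $\mathbb R$, constant on $(-\infty,s_0/4]$ and on $[1-s_0/4,\infty)$, such that

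$$\lambda(s_0/2)>\Gamma,\qquad\lambda(s_0)\le\varepsilon/2,\qquad\lambda'\le-\varepsilon/4\ \text{ on }[s_0/2,1-s_0/2].$$

With $\mu(s)=\lambda(1-s)$ and $\theta=x/\|x\|$, set

$$G(x)=g(\theta)+\lambda(s)\,(1+u(\theta))-\mu(s)\,(1-u(\theta)). \tag{5}$$

This function has the properties in the first statement.

The function $H(\theta)=G(R_t(\theta)\theta)$ is given by (5) with $s=\Lambda(t-u(\theta))$. Hence $H(p)\ge g(p)>b$ and $H(q)\le g(q)<a$. Furthermore,

$$\nabla H=\nabla g+\big[\lambda+\mu-\Lambda\lambda'(1+u)+\Lambda\mu'(1-u)\big]\nabla u.$$

The four summands in the bracket are non-negative. If $s\le s_0/2$ or $s\ge1-s_0/2$, then $\lambda+\mu>\Gamma$. Otherwise, the last two summands add up to at least $\Lambda\varepsilon/2>\Gamma$. Thus $\nabla H\cdot\nabla u>0$ away from $p$ and $q$. $\square$

The last tool moves values from the boundary of a ball into the tails.

**Proposition 6.** *Let $I'=[a',b']\subset I$ and $0<r''<h<r'$. Suppose that $G(x)=\varphi(x_n/\|x\|)$ for $r''\le\|x\|\le r'$, where*

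$$\varphi'>0,\qquad\varphi(\pm1)=\pm m,\qquad\varphi(-h/r')=a',\qquad\varphi(h/r')=b'.$$

*Then, with all tails on the $x_n$-axis, $Z_I(B_{r'})\Rightarrow_{B_{r''}}Z_{I'}(B_{r'},B_{r''})$.*

*Proof.* The labels of $Z_I(B_{r'})$ have the form $\chi(x_n)$, with $\chi$ continuous and non-decreasing, $\chi(h)=b'$ and $\chi(-h)=a'$. For large $N$ and each $i<n$, apply the two cuts

$$x_i\mapsto\min\{x_i,N(h-x_n)\},\qquad x_i\mapsto\max\{x_i,-N(h-x_n)\}.$$

They preserve $x_n$. They fix $B_{r''}$ and all labelled points with $x_n\le h-r'/N$. Points with $h-r'/N\le x_n\le h$ stay in $B_{r'}$. With their labels, they end up within $O(1/N)$ of the disc $B_{r'}\cap\{x_n=h\}$ labelled $b'$, which belongs to $Z_{I'}(B_{r'},B_{r''})$.

All points with $x_n>h$ are mapped to the single segment given by $x_i=N(x_n-h)$, $i<n$. By Proposition 3 with $\ell(x)=x_n$, this segment can be laid along the axis above $he_n$, with any increasing piecewise linear reparametrization. Its labels are continuous and non-decreasing from $b'$ to $m$. The same is true of the labels of $Z_{I'}(B_{r'},B_{r''})$ on this part of the axis. A suitable reparametrization makes the two agree up to any prescribed error.

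Treat the region near and below $x_n=-h$ symmetrically, and let $N\to\infty$. $\square$

*Proof.* (Theorem 1) Let $\sigma$ be monotonic, $F\in\mathcal{NN}_\sigma(n)$, $rS\subset M$ and $x\in M\cap B_r$. By the maximum principle and the connectedness of $S$, there is $x'\in rS$ with $F(x')=F(x)$. Hence $|f(x)-f(x')|\le2\max_M|f-F|$, which is the lower bound in (2).

For the upper bound, let $d=\Delta(f)/2$ and $\varepsilon>0$. We may assume $0\in M$. Otherwise we add $0$ and give it the value of $f$ at a point of least norm, which does not change $\Delta(f)$. Let $\mathcal R=\{\|x\|:x\in M\}$.

*Step 1: nested ranges.* The compact intervals $f(rS)+[-d,d]$, where $r\ge0$ and $rS\subset M$, intersect pairwise. So they have a common point $c$. Put

$$a(r)=\min\Big\{c,\ \min_{M\cap B_r}f+d\Big\},\qquad b(r)=\max\Big\{c,\ \max_{M\cap B_r}f-d\Big\}.$$

Then $a(0)=b(0)=c$, and every value of $f$ on $M\cap B_r$ is within $d$ of $[a(r),b(r)]$. If $rS\subset M$, the definition of $\Delta(f)$ gives

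$$[a(r),b(r)]\subset f(rS)+[-d,d]. \tag{6}$$

The intervals $I(r)=[a(r)-\varepsilon,b(r)+\varepsilon]$ are non-decreasing in $r$. Choose $m$ so that they all lie in $(-m,m)$.

*Step 2: finitely many shells.* For each positive $r\in\mathcal R$, there is a smooth $g_r$ on $S$ that equals $b(r)+2\varepsilon$ near a point $p$, equals $a(r)-2\varepsilon$ near a point $q$, and satisfies $|g_r(\theta)-f(r\theta)|<d+3\varepsilon$ whenever $r\theta\in M$. Indeed, if $rS\subset M$, use (6) to choose $p\ne q$ with $|f(rp)-b(r)|<d+\varepsilon$ and $|f(rq)-a(r)|<d+\varepsilon$. Otherwise choose $p\ne q$ with $rp,rq\notin M$. In both cases, patch constants together by a partition of unity.

By compactness, $r$ has a neighbourhood $V_r$ such that all $x\in M$ with $\|x\|\in V_r$ satisfy

$$|g_r(x/\|x\|)-f(x)|<d+3\varepsilon,\qquad\operatorname{dist}(f(x),I(r))<d+\varepsilon. \tag{7}$$

Shrink $V_r$ so that Proposition 5 applies to $g_r$ and $I(r)$ for all $r^\pm\in V_r$. Also choose a positive $r_0^+\notin\mathcal R$ with $|f-c|<d+\varepsilon$ on $M\cap B_{r_0^+}$. If $M\subset B_{r_0^+}$, the constant $c$ already gives the required accuracy.

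Otherwise, cover the rest of $\mathcal R$ by disjoint intervals $J_j=[r_j^-,r_j^+]$, $j=1,\dots,k$, lying to the right of $r_0^+$ in increasing order. We require their endpoints to lie outside $\mathcal R$, and each $J_j$ to contain some $r_j\in\mathcal R$ with $J_j\subset V_{r_j}$.

To obtain them, start with a large interval beginning at $r_0^+$ and ending outside $\mathcal R$. Split every piece that meets $\mathcal R$ but has no such $r_j$ at a point of its middle third outside $\mathcal R$. This is possible because $M$ is radially thin. The process stops, for otherwise nested unsuitable pieces would shrink to some $r\in\mathcal R$ and eventually lie in $V_r$. Discard the pieces that miss $\mathcal R$ and shrink the others slightly. Write $I_j=I(r_j)$ and $I_0=I(0)$.

*Step 3: the auxiliary function.* On the shell $\|x\|\in J_j$, define $G$ by Proposition 5 with $g_{r_j}$, $I_j$ and $C=\mathcal R\cap J_j$. Choose

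$$r_{j-1}^+<r_j''<r_j'<r_j^-,$$

and define $G$ for $r_j''\le\|x\|\le r_j'$ as in Proposition 6 for the pair $I_{j-1}\subset I_j$. On each sphere of this last shell, $G$ is an $I$-slope for every $I$.

For the radii in $[r_j',r_j^-]$, and for those in $[r_j^+,r_{j+1}'']$ when $j<k$, interpolate by smooth paths of $I_j$-slopes that are constant near their ends. Extend $G$ independently of $\|x\|$ to the remaining non-zero points.

Set $r'_{k+1}=r_k^+$. For each $j$, the balls $B_{r_j'}$ and $B_{r_{j+1}'}$ are now joined by a continuous, non-decreasing family of $I_j$-regular bodies. Propositions 4 and 6 give

$$Z_{I_j}(B_{r_{j+1}'},B_{r_j'})\ \Rightarrow\ Z_{I_j}(B_{r_j'})\ \Rightarrow\ Z_{I_{j-1}}(B_{r_j'},B_{r_j''}), \tag{8}$$

with $B_{r_j''}$ fixed throughout.

*Step 4: the network.* With tails on the axis, the labels of $Z_{I_1}(B_{r_1'})$ have the form $\chi(x_n)$ for a continuous $\chi:\mathbb R\to\mathbb R$, and $\chi([-r_1'',r_1''])\subset I_0$. Define $\tilde f$ on $M$ by

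$$\tilde f(x)=G_{I_j}(x)\ \text{ if }\|x\|\in J_j,\qquad\tilde f(x)=\chi(x_n)\ \text{ if }\|x\|\le r_0^+.$$

Since $|G_I-f|\le\max\{|G-f|,\operatorname{dist}(f,I)\}$, Proposition 5, (7) and the choice of $r_0^+$ give $|\tilde f-f|<d+4\varepsilon$.

Apply (8) for $j=k,\dots,2$, and then its first half for $j=1$. The part of the graph of $\tilde f$ over the shell $J_j$ stays fixed until stage $j$. It is contained in the left side of (8) at that stage, and so is the outcome of stage $j+1$. The points of $B_{r_0^+}$ never move.

Hence there are products $T$ of cuts that map the graph of $\tilde f$ arbitrarily close to a compact part of the graph of $x\mapsto\chi(x_n)$. That is, $\chi(T(x)_n)$ approximates $\tilde f$ uniformly on $M$. By (3) and Proposition 1, $E_\sigma(f)\le d+4\varepsilon$. $\square$

*Proof.* (Corollaries 1 and 2) On $M=S$ we always have $\Delta(f)=0$. At width less than $n$, the first weight matrix annihilates some $v\in S$, so $F(v)=F(-v)$. Such networks cannot approximate $f(x)=x_1$ and all other functions simultaneously with a fixed $v$, but here $v$ may depend on the network. To exclude this too, note that $F$ is invariant under the reflection $x\mapsto x-2(v\cdot x)v$ of $S$. By compactness, every uniform limit of such networks is invariant under some reflection. Now take a continuous $f$ on $S$ whose only local maxima with positive value are at $e_1,\dots,e_n$, with distinct values. No reflection preserves it, so width less than $n$ does not suffice.

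Corollary 2(1) follows directly from (2).

For the remaining statements, let $c=0$. Apply Proposition 2 to a small ball $B_r$ and a radial vector field. It shows that the radial projection onto $rS$ is, on compact sets outside $B_r$, a uniform limit of products of cuts that fix $0$. This projection is injective on the sets in question. It therefore transfers $f$ to a continuous function on a compact subset of $rS$, or on $rS\cup\{0\}$, where Theorem 1 applies. The lower bound in Corollary 2(2) follows from the maximum principle on $\overline D$. $\square$

## 4 DEPTH ON THE SPHERE

For a single sphere there is a direct construction, independent of Propositions 2 to 6. Let $\omega$ denote the modulus of continuity of $f$.

**Theorem 2.** *For every continuous $f:S\to\mathbb R$ and every integer $N\ge2$, there is $F\in\mathcal{NN}_{\mathrm{ReLU}}(n)$ of depth at most $C_n(N^{n-1}+N\log N)$ such that*

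$$\max_S|f-F|\le\omega(\pi/N)+\omega(\sqrt n/N).$$

*Here $C_n$ depends only on $n$.*

For Lipschitz targets and $n\ge3$, error $\varepsilon$ is thus reached at depth $O(\varepsilon^{-(n-1)})$. We do not claim that this is optimal. Wider networks achieve faster rates (Yarotsky, 2018).

*Proof.* Rotate so that $f$ takes its maximum $f^*$ at $e_n$. Write points of $S$ as $(\xi,y)$ with $\xi\in\mathbb R^{n-1}$, $\|\xi\|=\sin\vartheta$ and $y=-\cos\vartheta$. The function $\alpha(y)=\vartheta/\sin\vartheta$, with $\alpha(-1)=1$, is increasing on $[-1,1)$. The map

$$\operatorname{Exp}(u)=\Big(\frac{\sin\|u\|}{\|u\|}\,u,\ -\cos\|u\|\Big)$$

from $\mathbb R^{n-1}$ to $S$ is $1$-Lipschitz, and $\operatorname{Exp}(\alpha(y)\xi)=(\xi,y)$.

We first flatten all of $S$ except a small cap. Let $0<\lambda\le1$ and $\eta>0$, and consider points with $y\ge t$ and $|\xi_i|\le1$. For both signs, cut onto $\{y\ge t\pm\eta\xi_i\}$ along $\mp(1-\lambda)e_i+\eta\lambda e_n$. Then replace $y$ by $\max\{y,t+\eta\}$. These three cuts fix the points with $y\ge t+\eta$. Every other point moves to height $t+\eta$, and its component $\xi_i$ is multiplied by a factor in $[\lambda,1]$. The factor is exactly $\lambda$ if $y=t$.

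Choose $-1=t_0<\dots<t_K=\cos(1/N)$ with $\alpha(t_{k+1})/\alpha(t_k)\le1+1/N$ and $K=O(N\log N)$. Pass from height $t_k$ to height $t_{k+1}$ by performing the above operation once for each $i<n$, with $\lambda=\alpha(t_k)/\alpha(t_{k+1})$ and $\eta=(t_{k+1}-t_k)/(n-1)$. At the end, multiply $\xi$ by $\alpha(t_K)$ and call the result $u$.

A point of $S$ with $t_k\le y\le t_{k+1}$ ends at height $t_K$, and each $\xi_i$ has been multiplied by a number in $[\alpha(t_k),\alpha(t_{k+1})]$. Therefore

$$\|u-\alpha(y)\xi\|\le\pi/N. \tag{9}$$

A point of the cap $y>t_K$ keeps its height and has $u=\alpha(t_K)\xi$. In all cases, $u\in Q=[-5,5]^{n-1}$.

Let $g=f\circ\operatorname{Exp}$, and let $z$ range over the grid $Q\cap N^{-1}\mathbb Z^{n-1}$. Define

$$\ell_z(u)=\Lambda(2z\cdot u-\|z\|^2),\qquad h=\max_z\ell_z,\qquad\psi=\max_z\big(\ell_z+g(z)\big).$$

Suppose that $z$ is a grid point nearest to $u\in Q$ and that $z'$ attains the maximum in $\psi(u)$. Then $g(z)\le\psi(u)-h(u)\le g(z')$. For large $\Lambda$, both grid points are within $\sqrt n/N$ of $u$. Hence

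$$|\psi-h-g|\le\omega(\sqrt n/N)\quad\text{on }Q. \tag{10}$$

Replace $y$ by $\Lambda'(y-t_K)+\min_Q\psi$, with $\Lambda'>0$ large. Next replace $y$ by $\max\{y,\psi(u)\}$, using one cut per grid point. The function $h$ is a sum of piecewise linear functions of the single coordinates $u_i$. So by (3), a further $O(nN)$ cuts produce $y-h(u)$. Let $F$ be the minimum of this value and $f^*$. The depth is as stated.

Outside the cap, $F=\min\{f^*,\psi(u)-h(u)\}$, and (9) and (10) give the error bound.

On the cap, $f^*-\omega(1/N)\le f\le f^*$ and $F\le f^*$. If $\|u\|\ge\pi-2/N$, then $g(u)\ge f^*-\omega(2/N)$, so $F\ge f^*-\omega(2/N)-\omega(\sqrt n/N)$. At the remaining points of the cap, the original height exceeds $t_K$ by a fixed positive amount, so $F=f^*$ for large $\Lambda'$. The error bound follows on the cap as well. $\square$

## 5 SHARPNESS

The thinness hypothesis in Theorem 1 cannot be dropped. For general sets, it cannot be weakened to empty interior either, as a torus in $\mathbb R^3$ shows.

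**Theorem 3.** *Let $\sigma$ be admissible and monotonic.*

1. *If $M$ has an interior point, then $E_\sigma(f)>0$ for some harmonic polynomial $f$. Consequently, on a rotation invariant compact set, (2) holds for all $f$ if and only if the set has empty interior.*
2. *If a smooth, closed, connected surface in $\mathbb R^3$ admits universal approximation, then it is diffeomorphic to $S$. The converse holds if $\sigma$ satisfies* (b).

We use a variant of the linking obstruction of Ren & Lim (2026). The reduction to homeomorphisms follows Johnson (2018).

**Proposition 7.** *Let $\sigma$ be continuous and monotonic, and let $E_\sigma(f)=0$ on $M$. If $P\subset M\times M$ is compact and $f(x)>f(y)$ for all $(x,y)\in P$, then $(x,y)\mapsto x-y$ is null-homotopic as a map $P\to\mathbb R^n\setminus\{0\}$.*

*Proof.* Pad an approximating network to width $n$, perturb its matrices to be invertible, and replace $\sigma(t)$ by the homeomorphism $\sigma(t)\pm\eta t$. This gives a homeomorphism $\Phi$ of $\mathbb R^n$ such that $\Phi(x)-\Phi(y)$ has positive first component on $P$. The latter map is thus null-homotopic. The homotopy $\Phi(x-ty)-\Phi(y-ty)$, $0\le t\le1$, joins it to $\Phi(x-y)-\Phi(0)$. Since $z\mapsto\Phi(z)-\Phi(0)$ is a homeomorphism of $\mathbb R^n\setminus\{0\}$, the claim follows. $\square$

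*Proof.* (Theorem 3) Translate an interior point to $0$ and let $f=(n-1)x_1^2-x_2^2-\dots-x_n^2$. Let $A\subset M$ be a small segment of the $x_1$-axis and $A'\subset M$ a small disc in $\{x_1=0\}$, both centred at $0$. On $P=\partial(A\times A')$ we have $f(x)>f(y)$. But $x-y$ maps $P$ homeomorphically onto the boundary of a convex neighbourhood of $0$. So $E_\sigma(f)>0$ by Proposition 7. Harmonic polynomials have $\Delta(f)=0$, and a rotation invariant compact set with empty interior is radially thin. This proves the first statement.

A surface of positive genus contains simple closed curves $\alpha,\beta$ that cross exactly once. Let $V$ be its Seifert form, which gives the linking number of one cycle with the normal push-off of another. Then $V(\alpha,\beta)-V(\beta,\alpha)=\pm1$ (Rolfsen, 1976). Hence

$$V(\alpha+\beta,\alpha+\beta)-V(\alpha,\alpha)-V(\beta,\beta)$$

is odd. Each of the classes $\alpha$, $\beta$, $\alpha+\beta$ is represented by a simple closed curve. One of these curves, $\gamma$, therefore has non-zero linking number with a parallel copy $\gamma'$ in the surface. This number is, up to sign, the degree of $(x-y)/\|x-y\|$ on $\gamma\times\gamma'$. By Proposition 7, a function equal to $1$ on $\gamma$ and to $0$ on $\gamma'$ cannot be approximated.

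Conversely, a smooth two-sphere in $\mathbb R^3$ bounds a smooth ball by Alexander's theorem. So a diffeomorphism of $\mathbb R^3$ maps it onto $S$ (Palais, 1960). By Hwang (2023), leaky ReLU networks of width $n$, with positive slopes that may vary between layers, approximate every $C^2$ diffeomorphism of $\mathbb R^n$ uniformly on compact sets. Under (b), the appendix shows that these networks are limits of functions in $\mathcal{NN}^n_\sigma(n)$. Corollary 1 finishes the proof. $\square$

## 6 CONCLUSION

Width equal to the input dimension suffices for universal approximation on the sphere and on all convex boundaries. On radially thin sets, the maximum principle is the only obstruction for admissible monotonic activation functions, and it determines the best error exactly. Our results do not cover continuous activation functions that satisfy neither (a) nor (b). They also leave open a description of $E_\sigma(f)$ on arbitrary compact sets, where Section 5 shows that linking must be taken into account.

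## A APPENDIX

### PROOF OF PROPOSITION 1

*Proof.* Call a map on a compact set *approximable* if it is a uniform limit of functions in $\mathcal{NN}^n_\sigma(n)$. Compositions and uniform limits of approximable maps are approximable. So it suffices to approximate the map that applies ReLU to $x_1$ and fixes the other components.

Assume (a). Rescaling $\sigma$ at the corner, and reflecting if necessary, gives in the limit the function $\tau$ with $\tau(t)=t$ for $t\ge0$ and $\tau(t)=\kappa t$ for $t<0$, where $-1\le\kappa<1$. After shifting the other components to be positive, $\tau$ acts on $x_1$ alone.

If $\kappa\ge0$, the iterates of $\tau$ converge to ReLU. If $\kappa<0$, take $-R=t_0<\dots<t_k=0$ with spacing $h$, and apply $t\mapsto t_i+\tau(t-t_i)$ for $i=1,\dots,k$. By induction, step $i$ leaves every point originally in $[-R,t_i]$ in $[t_i,t_i+h]$ and fixes all larger points. The composition is therefore within $h$ of ReLU on $[-R,\infty)$.

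Assume (b), and choose $z$ in the given interval with $\sigma'(z)\sigma''(z)\ne0$. Then

$$\tau_h(t):=\frac{\sigma(z+ht)-\sigma(z)}{h\,\sigma'(z)}=t+c\,h\,t^2+o(h),\qquad c\ne0,$$

locally uniformly in $t$, for $h$ of either sign. Apply $\tau_h$ to $x_1$ and $\tau_{h^2}$ to the other components. Up to $o(h)$, this is an Euler step for the vector field $c\,x_1^2\partial_1$.

Let $\mathfrak g$ be the set of polynomial vector fields whose flows, in both time directions, are approximable on every compact set where they are defined. By the standard product formulas for the flows of sums and brackets, $\mathfrak g$ is a Lie algebra. It contains the affine fields and, by Euler's method, all fields $x_i^2\partial_i$. Write $x=x_1$ and $y=x_2$. The identities

$$[x^2\partial_x,x^k\partial_y]=kx^{k+1}\partial_y,\qquad[x^k\partial_y,y^2\partial_y]=2x^ky\,\partial_y,\qquad[x^k\partial_y,y\partial_x]=x^k\partial_x-kx^{k-1}y\,\partial_y$$

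show in turn that $\mathfrak g$ contains all $x^k\partial_y$, all $x^ky\,\partial_y$ and all $x^k\partial_x$.

By polynomial approximation and Gronwall's inequality, the flow of the Lipschitz field $\min\{x,0\}\partial_x$ is approximable. At time $t\in\mathbb R$, this flow applies the leaky ReLU with slope $e^t$ to $x_1$. Letting $t\to-\infty$ gives ReLU. $\square$
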